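\documentclass[12pt]{article}
\usepackage[left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}

\begin{document}

\title{The Sharp Threshold for Recovering Interactions in Many Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two covariates have a marginal interaction with a binary response if their correlation differs between the classes. Simon and Tibshirani showed that thresholding differences of Fisher transformed correlations finds exactly the interacting pairs, provided the data are sub-Gaussian, $\log p=o(n)$, and the differences are much larger than $\sqrt{\log p/n}$. For Gaussian data we determine the minimax threshold for this problem, including its constant, for every number of interactions and with no relation assumed between $n$ and $p$. Ordinary thresholding turns out to be suboptimal. When $\log p\ll n\le p^{o(1)}$ and nothing is assumed about sparsity, the best single cutoff needs a separation of $4\sqrt{\log p}$ standard errors, while the true threshold is $(2+\sqrt2)\sqrt{\log p}$. We attain it by letting an online learning algorithm choose between two cutoffs for each pair. A polynomial time version attains the same constant throughout $\log p=o(n)$ with only $4+\delta$ moments.
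\end{abstract}

\section{Introduction}\label{sec:intro}

An expression study may record thousands of genes on a hundred patients. Besides asking which genes change in mean between healthy and diseased patients, one can ask which pairs of genes change in correlation. There are millions of pairs, so it is useful to know how large a change must be before it can be identified.

Suppose that we have two independent samples, one from each class, each consisting of $n$ independent and identically distributed observations on $p$ covariates. Let $R_m$ and $\hat R_m$ be the population and sample correlation matrices of class $m$. We write $a=(j,k)$, $j<k$, for a pair of covariates, and $N=p(p-1)/2$ for the number of pairs. Put
\[
D_a=\arctanh R_{1,a}-\arctanh R_{2,a},\qquad
T_a=\arctanh \hat R_{1,a}-\arctanh \hat R_{2,a}.
\]
The set of \emph{marginal interactions} is $I=\{a:R_{1,a}\ne R_{2,a}\}$. We want an estimate $\hat I$ with $\Prob(\hat I=I)\to1$.

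The TMIcor procedure of Simon and Tibshirani \cite{ST} reports the pairs with $|T_a|>t$. Their main result, Theorem~6.1, says that this recovers $I$ if $\log p/n\to0$, the covariates are sub-Gaussian with variances bounded below, the correlations are bounded away from $\pm1$, and the nonzero differences exceed a constant $\Delta_{\min}>t$. They remark that $\Delta_{\min}/\sqrt{\log p/n}\to\infty$ is enough.

In this paper we find the exact requirement. Suppose there are at most $s$ interactions. For Gaussian data with $\log p=o(n)$, recovery is possible when the nonzero $|D_a|$ are above
\begin{equation}\label{eq:intro}
\sqrt{\frac2n}\left(\sqrt{4\log p}+\sqrt{2\log\min(s,np)}\right)
\end{equation}
by a factor $1+\epsilon$, and impossible in the worst case at $1-\epsilon$ times this level. We also give a formula that covers all growth rates of $p$. A single cutoff needs \eqref{eq:intro} with $s$ in place of $\min(s,np)$. The saving comes from the positive semidefiniteness of correlation matrices, so it requires no structural assumption.

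Below we review earlier work, describe the method, and compare it with a single cutoff. We then state matching upper and lower bounds, a finite sample guarantee, and an extension to heavy tails.

\section{Existing Methods}\label{sec:exist}

The closest result we know is that of Cai, Liu and Xia \cite{CLX}, for differences of covariance matrices. They threshold studentized differences, and recover the support when every nonzero difference is at least $4\sqrt{\log p}$ standard errors. They assume sub-Gaussian tails with $\log p=o(n^{1/5})$, or polynomial tails with polynomial $p$. Their minimax lower bound matches the rate but not the constant.

For differences of correlation matrices, Cai and Zhang \cite{CZ} give rate optimal thresholding estimators, and Cai and Liu \cite{CL} control the false discovery rate. Robust covariance estimators with entrywise error $O(\sqrt{\log p/n})$ under four moments are given in \cite{ABFL}. The largest null sample correlation is studied in \cite{CJ}, including the case where $\log p$ is comparable to or larger than $n$.

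\subsection{Sequences vs Correlation Matrices}

Sharp constants are known in the sequence model. With $N$ Gaussian means of which $s$ are nonzero, exact recovery needs $\sqrt{2\log N}+\sqrt{2\log s}$ standard errors, and thresholding attains this; see Butucea, Ndaoud, Stepanova and Tsybakov \cite{BNST}. Gao and Stoev \cite{GS} show that the same boundary governs thresholding under a wide class of dependence. Taking $N$ and $s$ of order $p^2$ gives the constant $4$.

In a sequence model, however, every support is possible. Two correlation matrices whose entries either agree or differ by at least $n^{-1/2}$ can produce only $\exp\{O(np\log p)\}$ supports (this follows from Lemma~\ref{lem:winnow}). When $n\ll p$, this is far fewer than $2^N$. To exploit this we must cope with statistics that are strongly dependent in an unknown way.

We do so with two existing algorithms from online learning. One is the halving algorithm; see Littlestone \cite{Lit}. The other is a matrix exponentiated gradient algorithm \cite{TRW}, adapted from the online matrix completion method of Herbster, Pasteris and Pontil \cite{HPP}; see also \cite{HKS}. The mistake bound in Lemma~\ref{lem:winnow} is a variant of the one in \cite{HPP}. What we add is the conversion of mistake bounds into recovery thresholds, and the proof that the resulting threshold is optimal.

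\section{Proposal}\label{sec:method}

Fix an ordering of the pairs. A \emph{predictor} is a deterministic rule which, given labels in $\{0,1\}$ for the pairs before $a$, guesses the label of $a$. Its \emph{mistakes} on a label vector $y$ are the pairs at which it guesses wrongly when it is given the earlier entries of $y$.

Our method takes statistics $S_a$, a predictor, and two cutoffs $t_0\ge t_1$. It asks for less evidence from a pair that the predictor expects to be an interaction.

\begin{center}{\bf Guided Thresholding}\end{center}
\begin{enumerate}
\item Visit the pairs in order. At pair $a$:
\begin{enumerate}
\item give the predictor the labels assigned so far, and obtain its guess $v\in\{0,1\}$;
\item assign label $1$ if $S_a>t_v$, and label $0$ otherwise.
\end{enumerate}
\item Restart the predictor and repeat step 1 with $-S_a$ in place of $S_a$.
\item Report the set $\hat I$ of pairs labelled $1$ in either pass.
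\end{enumerate}

Suppose the predictor makes at most $M$ mistakes on the true labels. As long as all decisions are correct, it sees the true labels, so its guesses are not random. At most $M$ null pairs then face the low cutoff, and at most $M$ interactions face the high one. For these two difficult groups, a union bound over $M$ fixed pairs replaces a union bound over all $N$.

We use one of the following predictors, each with its own budget $M$.

\medskip\noindent{\bf The halving predictor.} Let $\mathcal Y$ be the set of vectors $(1\{D_a>0\})_a$ arising from positive definite correlation matrices whose nonzero $|D_a|$ are all at least $3/\sqrt n$. Guess by majority vote among the members of $\mathcal Y$ that agree with the labels so far, guessing $0$ if the vote is tied or empty. Set $M=\min(N,\,C_0np\log^2p)$, where $C_0\ge1$ is the absolute constant of Lemma~\ref{lem:fisher}.

\medskip\noindent{\bf The matrix predictor.} Choose $B\ge1$ and put $g=1/(B\sqrt n)$. With $\mathbf e_j$ the coordinate vectors of $\mathbb R^p$, define the $2p\times2p$ orthogonal projection
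\[
E_{(j,k)}=\tfrac12\diag\left\{(\mathbf e_j+\mathbf e_k)(\mathbf e_j+\mathbf e_k)^\top,\ (\mathbf e_j-\mathbf e_k)(\mathbf e_j-\mathbf e_k)^\top\right\}.
\]
Start with the matrix $H=0$. At pair $a$, guess $v=1$ if $\tr(e^HE_a)>2+g/2$, and $v=0$ otherwise. On receiving the label $y_a$, add $(g/6)(y_a-v)E_a$ to $H$. Set $M=\min(N,\,48B^2np\log p)$. A pass needs at most $N$ matrix exponentials, so this version runs in polynomial time.

\medskip
For Gaussian data we take $S_a=T_a$. Define
\[
\psi(x)=2\arccosh\left(e^{x/(2n)}\right),\qquad x\ge0 .
\]
Given $\alpha\in(0,1)$ and $K\ge1$, let $x_K>0$ solve $K(1+x)e^{-x}=\alpha/8$. The cutoffs are
\begin{equation}\label{eq:cut}
t_0=c(N),\qquad t_1=c(M),\qquad\text{where } c(K)=\psi\left(\frac{n\,x_K}{n-2}\right).
\end{equation}
The procedure does not use the number or the size of the interactions.

\section{Comparisons}\label{sec:comp}

The table gives the worst case separation needed in the Gaussian model when the number of interactions is unrestricted, $\log p=o(n)$, and $\log n/\log p\to\gamma\in[0,\infty]$. The unit is $\sqrt{2\log p/n}$, that is, $\sqrt{\log p}$ standard errors of $T_a$.

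\begin{center}
\begin{tabular}{lll}
\hline
Method & Separation & Result\\
\hline
TMIcor, original analysis & tending to $\infty$ & \cite{ST}\\
Best single cutoff on $|T_a|$ & $4$ & Theorem~\ref{thm:single}\\
Guided thresholding & $2+\sqrt{2+2\min(\gamma,1)}$ & Theorem~\ref{thm:main}(a)\\
Lower bound for all methods & $2+\sqrt{2+2\min(\gamma,1)}$ & Theorem~\ref{thm:main}(b)\\
\hline
\end{tabular}
\end{center}

The improvement is strict whenever $\gamma<1$. At $\gamma=0$ the required sample size is multiplied by $(2+\sqrt2)^2/16\approx0.73$.

\section{Dealing with Nuisance Variables}

Simon and Tibshirani adjust for confounders by regressing them out within each class, but their theory does not cover this adjustment. Our Gaussian guarantees do. Suppose that, given $d$ confounders with a design of full rank, the observations in each class are independent Gaussian with an affine mean and a constant covariance. The residual scatter matrix is then Wishart with $n-d-1$ degrees of freedom, just as for a sample of size $n-d$ without confounders. Theorems~\ref{thm:main}(a) and~\ref{thm:finite} therefore hold for partial correlations, with $n-d$ in place of $n$.

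\section{Asymptotics}\label{sec:asym}

Let $\mathcal G(s,\Delta)$ be the set of pairs of nonsingular Gaussian laws on $\mathbb R^p$ such that $|I|\le s$ and $|D_a|\ge\Delta$ for all $a\in I$. The means, variances and correlations are otherwise arbitrary. Throughout, $s$ is an integer with $1\le s\le N$, which may vary with $n$ and $p$. Taking $s=N$ imposes no sparsity. Define
\[
\Delta^*=\psi(2\log p)+\psi\big(\log\min(s,np)\big).
\]
Our main result is that $\Delta^*$ is the threshold for exact recovery. All proofs are in the appendices.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1)$, and let $n,p\to\infty$ at any relative rate.
\begin{enumerate}
\item[(a)] Guided thresholding with the halving predictor, the cutoffs \eqref{eq:cut} and $\alpha=1/\log p$ satisfies
\[
\inf_{\mathcal G(s,(1+\epsilon)\Delta^*)}\Prob(\hat I=I)\to1 .
\]
If $\log B=o(\log p)$, the same holds for the matrix predictor over the laws in this class with $\max_{m,a}|\arctanh R_{m,a}|\le B$.
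\item[(b)] With the supremum taken over all estimators,
\[
\sup_{\hat I}\ \inf_{\mathcal G(s,(1-\epsilon)\Delta^*)}\Prob(\hat I=I)\to0 .
\]
This remains true over the laws with $\max_{m,a}|\arctanh R_{m,a}|\le\log p$.
\end{enumerate}
\end{theorem}

The formula has three regimes. If $\log p=o(n)$, then $\psi(x)=(2+o(1))\sqrt{x/n}$ uniformly for $x\le2\log p$, and we obtain \eqref{eq:intro}. If $\log p/n\to\vartheta\in(0,\infty)$ and $s=N$, then
\[
\Delta^*\to2\arccosh(e^{\vartheta})+2\arccosh(e^{\vartheta/2}).
\]
Thus a fixed separation permits exponentially many covariates, and this limit identifies the critical exponent. If $\log p/n\to\infty$ and $s=N$, then $\Delta^*\sim3\log p/n$.

The restriction needed for polynomial time is mild. The choice $B=\log p$ already allows correlations as large as $1-2/p^2$ in absolute value.

Part (a) is a consequence of the following finite sample statement.

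\begin{theorem}\label{thm:finite}
Let $n,p\ge3$ and $\alpha\in(0,1)$. Run guided thresholding with either predictor, its budget $M$, and the cutoffs \eqref{eq:cut}. For the matrix predictor, assume $\max_{m,a}|\arctanh R_{m,a}|\le B$. If $\Delta>c(N)+c(\min(s,M))$, then $\Prob(\hat I=I)\ge1-\alpha$ on $\mathcal G(s,\Delta)$.
\end{theorem}

\subsection{A Single Cutoff}

Next we give the sharp threshold for the original rule. Let $\Delta^\circ=\psi(2\log p)+\psi(\log s)$.

\begin{theorem}\label{thm:single}
Fix $\epsilon\in(0,1)$, and let $n,p\to\infty$.
\begin{enumerate}
\item[(a)] With $\alpha=1/\log p$, we have $\{a:|T_a|>c(N)\}=I$ with probability tending to $1$, uniformly on $\mathcal G(s,(1+\epsilon)\Delta^\circ)$.
\item[(b)] If $\log p=o(n)$, there are laws in $\mathcal G(s,(1-\epsilon)\Delta^\circ)$ under which, with probability tending to $1$, no $t$ satisfies $\{a:|T_a|>t\}=I$.
\end{enumerate}
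\end{theorem}

Part (b) covers cutoffs chosen from the data, by permutation or in any other way.

\subsection{Non-Gaussian Data}

Finally we drop normality, and with it the sub-Gaussian assumption of \cite{ST}. Let $\tilde x_{m,j}$ be covariate $j$ in class $m$, standardized to have mean $0$ and variance $1$. We assume only that, for fixed $\kappa>4$ and $L<\infty$,
\begin{equation}\label{eq:mom}
\E|\tilde x_{m,j}|^\kappa\le L\qquad\text{for all } m,j .
\end{equation}
The asymptotic standard error of $\hat R_{1,a}-\hat R_{2,a}$ is $\omega_a/\sqrt n$, where
\begin{equation}\label{eq:omega}
\omega_{(j,k)}^2=\sum_{m=1}^2\operatorname{Var}\left(\tilde x_{m,j}\tilde x_{m,k}-\tfrac12R_{m,(j,k)}(\tilde x_{m,j}^2+\tilde x_{m,k}^2)\right).
\end{equation}
We now compute the statistics from clipped data.
\begin{enumerate}
\item In each class, set aside $\lceil\log p\rceil$ blocks of $\lceil\sqrt{n/\log p}\,\rceil$ observations. In the remaining observations, center each covariate by the median of its block means, and divide by the median of its block standard deviations.
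\item Clip these values to $[-b,b]$, where $b=(n/\log p)^{1/\kappa}$.
\item From the clipped values compute the sample correlations $\check R_{m,a}$ and the plug-in estimate $\hat\omega_a$ of $\omega_a$. Put
\[
S_a=\frac{\sqrt n\,(\check R_{1,a}-\check R_{2,a})}{\hat\omega_a+\epsilon/2},
\]
with $S_a=0$ if any of these quantities is undefined.
\end{enumerate}

\begin{theorem}\label{thm:robust}
Fix $\epsilon>0$. Assume \eqref{eq:mom}, $p\to\infty$ and $\log p/n\to0$. Suppose that $|I|\le s$ and that for all $a\in I$,
\begin{equation}\label{eq:sep}
|R_{1,a}-R_{2,a}|\ge\frac{\omega_a+\epsilon}{\sqrt n}\left(\sqrt{4\log p}+\sqrt{2\log\min(s,np)}\right).
\end{equation}
Run guided thresholding with these $S_a$, the matrix predictor with $B=1$, and the cutoffs $t_0=\sqrt{2\log N}$ and $t_1=\sqrt{2\log M}$. Then $\Prob(\hat I=I)\to1$, uniformly over such laws.
\end{theorem}

The assumptions of \cite[Theorem 6.1]{ST} imply \eqref{eq:mom}. Since the $\omega_a$ are bounded under \eqref{eq:mom}, they also imply \eqref{eq:sep} for large $n$, even in the relaxed form $\Delta_{\min}/\sqrt{\log p/n}\to\infty$. No bound on the correlations is needed here.

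The constant is sharp as soon as $L$ is large enough to admit Gaussian laws. In the laws used for Case 1 of the proof of Theorem~\ref{thm:main}(b), every interaction has $\omega_a\to\sqrt2$ and $R_{1,a}-R_{2,a}\sim D_a$. So no method succeeds uniformly with $\omega_a-\epsilon$ in place of $\omega_a+\epsilon$.

\section{Discussion}

We have found the minimax threshold for exact recovery of marginal interactions, and a method that attains it without knowing how many there are. To first order, the problem stops getting harder once there are $np$ interactions, and a single cutoff cannot take advantage of this.

Our results have some limits. Like the theorem of \cite{ST}, they are stated for equal class sizes and rely on a gap between zero and nonzero differences. We do not claim that guided thresholding controls the familywise error rate without such a gap, and we have not studied the permutation estimate of the false discovery rate. The gain over a single cutoff appears only when $M<N$, and we have not optimized the constants in $M$.

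\section{Appendix A}

This appendix contains the deterministic part of the argument. Here and below, $C$ denotes a constant that may change from line to line. We first record when a pass of the algorithm succeeds.

\begin{lemma}\label{lem:pass}
Let $y$ be a fixed label vector with at most $s$ ones, on which the predictor makes at most $M$ mistakes. Let $J_{uv}$ be the set of pairs with $y_a=u$ at which the predictor, given the earlier entries of $y$, guesses $v$. These sets are not random, and
\[
|J_{00}|\le N,\qquad |J_{01}|\le M,\qquad |J_{10}|\le\min(s,M),\qquad |J_{11}|\le s .
\]
If, for $v=0,1$, we have $S_a\le t_v$ on $J_{0v}$ and $S_a>t_v$ on $J_{1v}$, then step 1 of guided thresholding assigns the labels $y$.
\end{lemma}

\begin{proof}
The mistakes are $J_{01}\cup J_{10}$ and the ones are $J_{10}\cup J_{11}$, which gives the sizes. Suppose all labels before $a\in J_{uv}$ were assigned correctly. Then the guess at $a$ is $v$, the cutoff is $t_v$, and the assigned label is $u$. The claim follows by induction.
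\end{proof}

We will also use the fact that, for an increasing function $f$ and $s,M\le N$,
\begin{equation}\label{eq:swap}
f(M)+f(s)\le f(N)+f(\min(s,M)).
\end{equation}

Now we bound the mistakes. Call $y$ \emph{$g$-separable} if there are positive semidefinite $p\times p$ matrices $Q_1,Q_2$ with unit diagonal such that $Q_{1,a}-Q_{2,a}\ge g$ when $y_a=1$, and $Q_{1,a}-Q_{2,a}\le0$ when $y_a=0$. The next proof is the potential argument of \cite{TRW,HPP}.

\begin{lemma}\label{lem:winnow}
The matrix predictor makes at most $48g^{-2}p\log p$ mistakes on a $g$-separable vector.
\end{lemma}

\begin{proof}
Let $Q=\diag(Q_1,Q_2)$, so that $\tr(QE_a)=2+Q_{1,a}-Q_{2,a}$. Put $\Phi(H)=\tr e^H-\tr(QH)$. Then $\Phi(0)=2p$.

The eigenvalues $w_i$ of $Q$ lie in $[0,p]$ and sum to $2p$. Let $h_i$ be the diagonal entries of $H$ in an orthonormal eigenbasis of $Q$. Jensen's inequality gives $\tr e^H\ge\sum_ie^{h_i}$, and so
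\[
\Phi(H)\ge\sum_i(e^{h_i}-w_ih_i)\ge\sum_i(w_i-w_i\log w_i)\ge2p-2p\log p .
\]

Put $\eta=g/6\le1/6$ and $\theta=2+g/2\le5/2$. The Golden--Thompson inequality states that $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric $X,Y$. Since $E_a$ is a projection, it gives
\[
\tr e^{H\pm\eta E_a}\le\tr e^H+(e^{\pm\eta}-1)\tr(e^HE_a).
\]
At a mistake with $y_a=1$ we have $\tr(e^HE_a)\le\theta$ and $\tr(QE_a)\ge\theta+g/2$, and the update has the plus sign. At a mistake with $y_a=0$ we have $\tr(e^HE_a)>\theta$ and $\tr(QE_a)\le\theta-g/2$, and the update has the minus sign. In both cases the change in $\Phi$ is at most
\[
(e^{\pm\eta}-1\mp\eta)\theta-\eta g/2\le0.6\,\eta^2\theta-\eta g/2\le-g^2/24 .
\]
At other pairs $H$ does not change. The total decrease in $\Phi$ is at most $2p\log p$, which proves the bound.
\end{proof}

We now pass to the Fisher scale. Part (b) below combines random projection with a count of sign patterns, a device familiar from the study of large margin classes \cite{BES}.

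\begin{lemma}\label{lem:fisher}
Let $R_1,R_2$ be positive definite correlation matrices with $|D_a|\ge3/\sqrt n$ on $I$, and let $y_a=1\{D_a>0\}$.
\begin{enumerate}
\item[(a)] If $\max_{m,a}|\arctanh R_{m,a}|\le B$, the matrix predictor makes at most $48B^2np\log p$ mistakes on $y$.
\item[(b)] For an absolute constant $C_0$, the halving predictor makes at most $C_0np\log^2p$ mistakes on $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\lambda=\tanh B$, and define $Q_m=B^{-1}\arctanh(\lambda R_m)$ entrywise. This matrix has unit diagonal. The power series of $\arctanh$ has nonnegative coefficients, so $Q_m$ is positive semidefinite by the Schur product theorem. For $|\zeta|\le B$ and $\rho=\tanh\zeta$,
\[
\frac{d}{d\zeta}\arctanh(\lambda\tanh\zeta)=\frac{\lambda(1-\rho^2)}{1-\lambda^2\rho^2}\ge\frac{\lambda}{1+\lambda^2}\ge\frac13,
\]
because $|\rho|\le\lambda$ and $\lambda\ge\tanh1$. Thus $y$ is $g$-separable with $g=1/(B\sqrt n)$, and Lemma~\ref{lem:winnow} applies.

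(b) Each mistake removes at least half of the remaining members of $\mathcal Y$, and $y$ is never removed. So it suffices to bound $\log_2|\mathcal Y|$.

Take any member of $\mathcal Y$, and write the corresponding $R_1$ and $R_2$ as Gram matrices of unit vectors $v_j$ and $w_j$. Then
\[
D_{(j,k)}=\log\frac{\|v_j+v_k\|\,\|w_j-w_k\|}{\|v_j-v_k\|\,\|w_j+w_k\|}.
\]
By the Johnson--Lindenstrauss lemma \cite{JL}, for any $K\ge2$ vectors and $\delta\in(0,1)$ there is a linear map into dimension $\lceil C\delta^{-2}\log K\rceil$ that multiplies each of their norms by a factor in $[e^{-\delta},e^\delta]$. Apply it to the $4N$ vectors above with $\delta=1/(4\sqrt n)$. We get vectors $v_j',w_j'$ in a dimension $d\le Cn\log p$, depending only on $n$ and $p$, for which the displayed expression is within $1/\sqrt n$ of $D_{(j,k)}$. Hence
\[
\|v_j'+v_k'\|^2\|w_j'-w_k'\|^2-e^{3/\sqrt n}\,\|v_j'-v_k'\|^2\|w_j'+w_k'\|^2
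\]
is positive if $D_{(j,k)}>0$ and negative otherwise.

These are $N$ fixed polynomials of degree $4$ in $\ell=2pd$ real variables. Warren's theorem \cite{War} states that $N$ polynomials of degree at most $r$ in $\ell\le N$ variables take at most $(4erN/\ell)^\ell$ patterns of nonzero signs. If $\ell>N$, we use $|\mathcal Y|\le2^N$ instead. In both cases $\log_2|\mathcal Y|\le C\ell\log p\le C_0np\log^2p$.
\end{proof}

\section{Appendix B}

Here we prove the upper bounds. We need a tail bound for $T_a$ that holds for all correlations and arbitrarily far into the tail. We get it by comparison with the sphericity statistic of Mauchly \cite{Mau}, whose bivariate law is classical.

\begin{lemma}\label{lem:tail}
For nonsingular Gaussian data, $n\ge3$ and $x\ge0$,
\[
\Prob\left(|T_a-D_a|>\psi\left(\frac{nx}{n-2}\right)\right)\le(1+x)e^{-x}.
\]
\end{lemma}

\begin{proof}
Consider the two covariates in one class. We may assume they have unit variances. Let $\Sigma$ be their covariance matrix and $\rho$ their correlation. Let $W$ be their centered scatter matrix, with diagonal entries $s_1^2,s_2^2$ and off-diagonal entry $rs_1s_2$. Then
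\begin{align*}
V:=\frac{\tr(\Sigma^{-1}W)}{2\sqrt{\det(\Sigma^{-1}W)}}
&=\frac{s_1^2+s_2^2-2\rho rs_1s_2}{2s_1s_2\sqrt{(1-\rho^2)(1-r^2)}}\\
&\ge\frac{1-\rho r}{\sqrt{(1-\rho^2)(1-r^2)}}=\cosh(\arctanh r-\arctanh\rho).
\end{align*}
The eigenvalues $l_1>l_2$ of $\Sigma^{-1}W$ are those of a standard Wishart matrix with $n-1$ degrees of freedom. Their density is proportional to $(l_1l_2)^{(n-4)/2}(l_1-l_2)e^{-(l_1+l_2)/2}$. So $w=(l_1-l_2)/(l_1+l_2)$ has density proportional to $w(1-w^2)^{(n-4)/2}$ on $(0,1)$. Since $V=(1-w^2)^{-1/2}$, we get $\Prob(V>z)=z^{-(n-2)}$ for $z\ge1$. That is, $(n-2)\log V$ is standard exponential.

Let $V_1,V_2$ be these variables for the two classes. As $\log\cosh$ is even and convex,
\[
2(n-2)\log\cosh\frac{T_a-D_a}2\le(n-2)\log V_1+(n-2)\log V_2 .
\]
The right side exceeds $x$ with probability $(1+x)e^{-x}$.
\end{proof}

The inverse of $\psi$ is $t\mapsto2n\log\cosh(t/2)$. This function is convex, and its ratio to $t^2$ decreases from $n/4$. Hence $\psi$ is subadditive and $\psi(x)/\sqrt x$ is increasing. For $x\ge0$ and $\eta\in[0,1]$ we obtain
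\begin{equation}\label{eq:psi}
\psi(x)\ge2\sqrt{x/n},\qquad \psi(x+\eta\log p)\le\psi(x)+\sqrt\eta\,\psi(\log p).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We have $x_N\ge\log(8N)>3$, so $\Delta>c(N)>3/\sqrt n$ by \eqref{eq:psi}. By Lemma~\ref{lem:fisher}, the predictor makes at most $M$ mistakes on $y_a=1\{D_a>0\}$.

By Lemma~\ref{lem:tail}, on a fixed set of at most $K$ pairs we have $\max|T_a-D_a|\le c(K)$ with probability at least $1-\alpha/8$. Apply this to the four sets of Lemma~\ref{lem:pass}. With probability at least $1-\alpha/2$,
\begin{align*}
T_a&\le c(N)\ \text{ on }J_{00}, & T_a&\ge\Delta-c(\min(s,M))>c(N)\ \text{ on }J_{10},\\
T_a&\le c(M)\ \text{ on }J_{01}, & T_a&\ge\Delta-c(s)>c(M)\ \text{ on }J_{11},
\end{align*}
where the last inequality uses \eqref{eq:swap}. The first pass then finds exactly the pairs with $D_a>0$. Exchanging the classes shows that the second pass finds exactly those with $D_a<0$, again with probability at least $1-\alpha/2$.
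\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(a) and~\ref{thm:single}(a)]
With $\alpha=1/\log p$ we have $x_K=\log K+O(\log\log p)$, uniformly for $1\le K\le N$. Hence $nx_K/(n-2)=\log K+o(\log p)$. For either predictor, $\log\min(s,M)\le\log\min(s,np)+o(\log p)$. So \eqref{eq:psi} gives
\[
c(N)+c(\min(s,M))\le(1+o(1))\Delta^*,\qquad c(N)+c(s)\le(1+o(1))\Delta^\circ .
\]
The first bound and Theorem~\ref{thm:finite} prove Theorem~\ref{thm:main}(a). With probability at least $1-\alpha/4$, we have $|T_a|\le c(N)$ off $I$ and $|T_a-D_a|\le c(s)$ on $I$. So the second bound proves Theorem~\ref{thm:single}(a).
\end{proof}

\subsection{Proof of the Non-Gaussian Result}

From now on write $h=\sqrt{\log p/n}$, and let $z(K)=\sqrt{2\log K}$. The next lemma takes the place of Lemma~\ref{lem:tail}. Its $o(\cdot)$ terms depend only on $n,p,\kappa$ and $L$.

\begin{lemma}\label{lem:robust}
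Assume \eqref{eq:mom}, $p\to\infty$ and $h\to0$. Let $J$ be a fixed set of at most $K$ pairs, where $1\le K\le N$. With probability $1-o(1)$, all $a\in J$ satisfy $\hat\omega_a=\omega_a+o(1)$ and
\[
\sqrt n\,\big|(\check R_{1,a}-\check R_{2,a})-(R_{1,a}-R_{2,a})\big|\le\omega_az(K)+o(\sqrt{\log p}).
\]
\end{lemma}

\begin{proof}
We use Bernstein's inequality: a sum of independent centered variables, bounded by $\beta$ and with total variance $v$, exceeds $\sqrt{2vx}+\beta x$ in absolute value with probability at most $2e^{-x}$. Note that $b\to\infty$, $b^2h=h^{1-4/\kappa}\to0$, and $b^{2-\kappa}=b^2h^2=o(h)$.

\emph{Centering and scaling.} The blocks use $O(nh)=o(n)$ observations. Take a covariate with mean $\mu$ and standard deviation $\sigma$. Call a block good if its mean is within $\sigma$ of $\mu$ and its standard deviation is in $[\sigma/2,2\sigma]$. By Chebyshev's inequality, a block is bad with probability at most $Ch$. So at least half of the blocks are bad with probability at most $(4Ch)^{\lceil\log p\rceil/2}$, which is eventually below $p^{-2}$.

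Thus, with probability $1-o(1)$, all the medians lie in these ranges. Condition on such a realization of the blocks. The centered and scaled covariates $\xi_j$ then have the original correlations, variances in $[1/4,4]$, and $\E|\xi_j|^\kappa\le C$. Let $w_j$ be $\xi_j$ clipped to $[-b,b]$.

\emph{Moments.} Let $\pi$ be a monomial of degree $i\le4$ in two variables, and let $Y=\max(|\xi_j|,|\xi_k|)$. Then
\[
|\E\pi(w_j,w_k)-\E\pi(\xi_j,\xi_k)|\le2\E[Y^i1\{Y>b\}]\le Cb^{i-\kappa}.
\]
This is $o(h)$ for $i\le2$, and $o(1)$ for $i\le4$. For $i\le2$, the variable $\pi(w_j,w_k)$ is bounded by $b^2$ and has variance at most $C$. For $i\le4$, it is bounded by $b^4$ and has variance at most $Cb^4$. Apply Bernstein's inequality with $x=3\log p$. With probability $1-O(1/p)$, for all pairs in both classes, the sample moments of $(w_j,w_k)$ are within $C(h+b^2h^2)=O(h)$ of their means for $i\le2$, and within $C(b^2h+b^4h^2)=o(1)$ for $i\le4$.

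\emph{Linearization.} A correlation is a function $F$ of the five moments of degree one and two. Each summand of \eqref{eq:omega} is a function of the moments of degree at most four. Both functions have bounded first and second derivatives where the moments are bounded and the variances are bounded below. Hence $\hat\omega_a=\omega_a+o(1)$. Also, by Taylor's theorem,
\[
\check R_{m,a}-R_{m,a}=\nabla F^\top(\bar U-\E U)+o(h),\qquad U=(w_j,w_k,w_j^2,w_k^2,w_jw_k)^\top,
\]
where $\bar U$ is the sample mean, and the gradient is taken at the moments of $(\xi_j,\xi_k)$.

Without clipping, $\nabla F^\top(U-\E U)$ would be the variable inside the variance in \eqref{eq:omega}. With clipping, it is bounded by $Cb^2$, and its variance changes by $o(1)$. Apply Bernstein's inequality to the difference of the two linear terms, with $x=\log K+\sqrt{\log p}$. With probability at least $1-2e^{-\sqrt{\log p}}$, for all $a\in J$, $\sqrt n$ times this difference has absolute value at most
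\[
(\omega_a+o(1))\sqrt{2x}+Cb^2x/\sqrt n=\omega_az(K)+o(\sqrt{\log p}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $y_a=1\{R_{1,a}>R_{2,a}\}$. For large $p$, \eqref{eq:sep} shows that $y$ is $n^{-1/2}$-separable with $Q_m=R_m$. By Lemma~\ref{lem:winnow} there are at most $M$ mistakes. Apply Lemma~\ref{lem:robust} to the four sets of Lemma~\ref{lem:pass}. Recall that the $\omega_a$ are bounded, and note that $t_0,t_1\ge\sqrt{\log p}$.

On $J_{0v}$, the numerator of $S_a$ is at most $\omega_at_v+o(\sqrt{\log p})$. By \eqref{eq:swap}, the bracket in \eqref{eq:sep} is at least
\[
z(N)+z(\min(s,M))-o(\sqrt{\log p})\ge z(M)+z(s)-o(\sqrt{\log p}).
\]
So on $J_{1v}$ the numerator is at least $(\omega_a+\epsilon)t_v-o(\sqrt{\log p})$. The denominator is $\omega_a+\epsilon/2+o(1)$. Thus, with probability $1-o(1)$, we have $S_a\le t_v$ on $J_{0v}$ and $S_a>t_v$ on $J_{1v}$, and the first pass is correct. The second pass is correct by symmetry.
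\end{proof}

\section{Appendix C}

Here we prove the lower bounds. The idea for Theorem~\ref{thm:main}(b) is that, below the threshold, some true interaction can be deleted at a small cost in likelihood. The following counting lemma turns this into a bound for all estimators.

\begin{lemma}\label{lem:del}
Let $(P_A)_{A\in\mathcal A}$ and $(P_{A'})_{A'\in\mathcal A'}$ be finite families of laws, with densities $f_A$ and $f_{A'}$. Suppose that $P_A(\max_{A'}f_{A'}\ge\lambda f_A)\ge1-\delta$ for every $A\in\mathcal A$, where $\lambda>0$. Then every estimator satisfies
\[
\min_{A\in\mathcal A}P_A(\hat I=A)\le\delta+\frac{|\mathcal A'|}{\lambda|\mathcal A|}.
\]
\end{lemma}

\begin{proof}
We have $P_A(\hat I=A)\le\delta+\lambda^{-1}\sum_{A'}P_{A'}(\hat I=A)$. Sum over $A$, and use $\sum_AP_{A'}(\hat I=A)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\eta=\epsilon^2/16$ and $k=\lceil p^{-\eta}\min(s,np)\rceil$. Then
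\begin{equation}\label{eq:k}
k\le s,\qquad k=o(p^2),\qquad \log k\ge\log\min(s,np)-\eta\log p .
\end{equation}
Every subsequence has a further subsequence on which $\log p=o(n)$ or $n=O(\log p)$. So it is enough to treat these two cases.

\medskip\noindent{\bf Case 1: $\log p=o(n)$.}

\emph{The laws.} Let $q=\lfloor p/2\rfloor$, and put
\[
u=\sqrt{2\log (q^2)},\quad v=\sqrt{2\log k},\quad \mu=(1-\epsilon/2)(u+v),\quad \beta=\mu/\sqrt{2n}.
\]
For large $p$ we have $v\le u$. Name the covariates $x_1,\dots,x_q,w_1,\dots,w_q$. If $p$ is odd, the last covariate is an independent standard normal. For $A\subset\{1,\dots,q\}^2$, define $P_A$ by
\[
w_l=\pm\beta\sum_{j:(j,l)\in A}x_j+\xi_l ,
\]
where the $x_j$ and $\xi_l$ are independent standard normal, and the sign is $+$ in class 1 and $-$ in class 2.

The correlations among the $w_l$ do not depend on this sign. So the interactions are exactly the pairs $(x_j,w_l)$ with $(j,l)\in A$. Such a pair has correlations $\pm\beta/\sqrt{1+d_l\beta^2}$, where $d_l=|\{j:(j,l)\in A\}|$.

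Let $d=\lceil np^{-\eta/2}\rceil+\lceil4/\eta\rceil$. Let $\mathcal A$ consist of the sets of size $k$ with all $d_l\le d$, and let $\mathcal A'$ consist of all sets of size $k-1$. We have $\beta\to0$ and $d\beta^2=O(d\log p/n)\to0$. So for $A\in\mathcal A$ all correlations tend to $0$, and each interaction has
\[
D_a=(2+o(1))\beta=(1-\epsilon/2+o(1))\sqrt{2/n}\,(u+v).
\]
By \eqref{eq:k}, $\Delta^*\le(1+\sqrt\eta+o(1))\sqrt{2/n}\,(u+v)$. Since $(1-\epsilon/2)/(1+\epsilon/4)>1-\epsilon$, the laws $P_A$ with $A\in\mathcal A$ eventually lie in the required class.

\emph{Counting.} We have $k/q\le6np^{-\eta}$. For a uniformly chosen set of size $k$, and $p$ large,
\[
\Prob\left(\max_ld_l\ge d\right)\le q\binom qd\left(\frac k{q^2}\right)^d\le q\left(\frac{ek}{qd}\right)^d\le q\,(17p^{-\eta/2})^{4/\eta}\to0 .
\]
Hence
\begin{equation}\label{eq:ratio}
|\mathcal A'|/|\mathcal A|\sim k/q^2=e^{-(u^2-v^2)/2}.
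\end{equation}

\emph{Likelihood ratios.} Fix $A\in\mathcal A$. Changing the signs of the $x_j$ in class 2 gives $2n$ observations from the class 1 law. Let $X_j,\Xi_l\in\mathbb R^{2n}$ hold the resulting values of $x_j$ and $\xi_l$. For $(j,l)\in A$,
\[
\log\frac{f_{A\setminus\{(j,l)\}}}{f_A}=\beta\|X_j\|Z_{jl}-\frac{\beta^2\|X_j\|^2}2,\qquad Z_{jl}=-\frac{\langle X_j,\Xi_l\rangle}{\|X_j\|}.
\]
By chi-square tail bounds and a union bound, with probability $1-o(1)$ every $\langle X_j,X_{j'}\rangle/(2n)$ is within $Ch$ of $1\{j=j'\}$. Condition on such $X_j$. Then $\beta\|X_j\|=(1+o(1))\mu$, and the $k$ variables $Z_{jl}$ are jointly Gaussian with mean $0$, variance $1$, and correlations at most $Ch$.

By Slepian's inequality, their maximum is stochastically at least that of $k$ standard normals with common correlation $Ch$. The latter has the law of $\sqrt{1-Ch}\,\max_{1\le i\le k}G_i+\sqrt{Ch}\,G_0$ with independent standard normal $G_i$, and so equals $v+o_P(\sqrt{\log p})$. Therefore, uniformly in $A$,
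\[
\max_{A'\in\mathcal A'}\log(f_{A'}/f_A)\ge\mu v-\mu^2/2-o_P(\log p).
\]
Finally,
\[
\mu v-\frac{\mu^2}2+\frac{u^2-v^2}2=\frac{(u+v-\mu)(u-v+\mu)}2\ge\frac{\epsilon u^2}8\sim\frac\epsilon2\log p .
\]
So Lemma~\ref{lem:del} applies with $\lambda=p^{\epsilon/4}k/q^2$ and $\delta=o(1)$. By \eqref{eq:ratio}, its bound tends to $0$.

\medskip\noindent{\bf Case 2: $n=O(\log p)$.}

\emph{The laws.} Now $k=o(p)$. Let $\mathcal A$ and $\mathcal A'$ consist of all sets of $k$, respectively $k-1$, disjoint pairs of covariates. Double counting gives $k|\mathcal A|=\binom{p-2k+2}2|\mathcal A'|$, so $|\mathcal A'|/|\mathcal A|\le Ck/p^2$. Put
\[
\ell_1=(2-2\eta)\log p,\qquad \ell_2=\max(\log k-\eta\log p,\,0),
\]
and let $r=\tanh(\psi(\ell_1)/2)$ and $\tau=\tanh(\psi(\ell_2)/2)$. Then $-n\log(1-r^2)=\ell_1$ and $-n\log(1-\tau^2)=\ell_2$.

Under $P_A$, the pairs in $A$ and the unmatched covariates are mutually independent, and the unmatched covariates are standard normal. In class 1, each pair in $A$ is distributed as $(\xi_++\xi_-,\ \xi_+-\xi_-)/\sqrt2$, where $\xi_\pm$ are independent centered normals with variances
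\[
\sigma_+^2=\frac{1+r}{1-\tau},\qquad \sigma_-^2=\frac{1-r}{1+\tau}.
\]
In class 2, the sign of the second member of the pair is reversed.

The interaction set is $A$. The Fisher transformed correlations on $A$ are $\pm\frac12\log(\sigma_+^2/\sigma_-^2)=\pm(\arctanh r+\arctanh\tau)$. Their size is at most $\psi(2\log p)\le2\log p/n+2\log2$, which is eventually below $\log p$. By \eqref{eq:psi} and \eqref{eq:k},
\[
D_a=\psi(\ell_1)+\psi(\ell_2)\ge\Delta^*-2\sqrt{2\eta}\,\psi(\log p)\ge(1-\epsilon)\Delta^* .
\]
So these laws lie in the required class.

\emph{Likelihood ratios.} Fix a pair in $A$. Its data are an orthogonal transformation of $2n$ independent copies of $(\xi_+,\xi_-)$. Let $S_\pm$ be the mean squares of the two coordinates. If these coordinates had variances $\nu_\pm$, the log density would be
\[
-n\left(\log(\nu_+\nu_-)+S_+/\nu_++S_-/\nu_-\right)+\text{const}.
\]
Let $f_1$, $f_0$ and $f_*$ be the densities for $\nu_\pm=\sigma_\pm^2$, $\nu_\pm=1$ and $\nu_\pm=1\pm r$. Thus $f_1$ is the true density, and $f_0$ is the density after the pair is deleted from $A$.

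Let $G$ be the event that $|S_\pm/(1\pm r)-1|\le n^{-1/4}$ for both signs. On $G$ we have $S_+/\nu_++S_-/\nu_-=2+O(n^{-1/4})$ for all three choices of variances, with an absolute constant. Since $n^{3/4}=o(\log p)$, on $G$ we have
\[
\log(f_1/f_*)=-\ell_2+o(\log p),\qquad \log(f_0/f_*)=-\ell_1+o(\log p).
\]
Under $f_*$, the probability of $G$ tends to $1$ by Chebyshev's inequality. If $\ell_2=0$, then $f_1=f_*$. If $\ell_2>0$, then under $f_1$ the probability of $G$ is at least $e^{-\ell_2-o(\log p)}=p^{\eta-o(1)}/k$.

The $k$ pairs are independent, so in either case $G$ occurs for at least one of them with probability $1-o(1)$. Deleting that pair gives a set $A'\in\mathcal A'$ with
\[
f_{A'}/f_A=f_0/f_1\ge e^{\ell_2-\ell_1-o(\log p)}\ge kp^{-2+\eta-o(1)}.
\]
Lemma~\ref{lem:del} with $\lambda=kp^{-2+\eta/2}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}(b)]
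Let $T_a^0$ be the statistics computed from independent standard normal covariates $\xi_1,\dots,\xi_p$ in both classes. We claim that for any nonrandom nonempty set $J$ of pairs, and for either sign,
\begin{equation}\label{eq:max}
\max_{a\in J}(\pm T^0_a)=2\sqrt{\log|J|/n}+o_P(h).
\end{equation}
By symmetry we may take the plus sign. The upper bound follows from Lemma~\ref{lem:tail} and a union bound.

For the lower bound, a Fisher transformed null correlation has density $c_n\cosh(z)^{-(n-2)}$, with $c_n\ge\sqrt n/C$. Integrate over $[t,t+n^{-1/2}]$ in class 1 and over its reflection in class 2. Since $\cosh z\le e^{z^2/2}$, we get
\[
\Prob(T_a^0>2t)\ge C^{-1}\exp\{-(t\sqrt n+1)^2\},\qquad t\ge0 .
\]
The $T_a^0$ are pairwise independent. This is clear for disjoint pairs. For two pairs that share a covariate, condition on that covariate: the statistics become independent, and by rotation invariance their laws do not change.

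Fix $\delta>0$, and let $t=\sqrt{\log|J|/n}-\delta h$. If $t\ge0$, the expected number of $a\in J$ with $T_a^0>2t$ is at least $C^{-1}\exp\{(\delta\sqrt{\log p}-1)^2\}$ for large $p$, and so tends to infinity. By Chebyshev's inequality there is such an $a$ with probability $1-o(1)$. If $t<0$, then $2\sqrt{\log|J|/n}<2\delta h$, while any single $T^0_a$ is $o_P(h)$. As $\delta$ is arbitrary, \eqref{eq:max} follows.

Now let $\Delta=(1-\epsilon)\Delta^\circ$ and $\rho=\tanh\Delta=O(h)$. Let $k$ be the largest integer with $k\le p/2$ and $\binom k2\le s$. Then $\log\binom k2=\log s+O(1)$. In class 1 only, replace $\xi_j$ by $\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_j$ for $j\le k$, where $\xi_0$ is another independent standard normal. The resulting laws are in $\mathcal G(s,\Delta)$, and $I$ is the set of pairs within $\{1,\dots,k\}$.

The sample covariances $s_{jl}$ of $\xi_0,\dots,\xi_p$ are uniformly within $O_P(h)$ of $1\{j=l\}$. So the new covariates have sample variances $1+O_P(h)$, and for $(j,l)\in I$ they have sample covariance $\rho+s_{jl}+O_P(h^{3/2})$. Hence $T_a=\Delta+T_a^0+o_P(h)$ uniformly on $I$. For pairs within $\{k+1,\dots,p\}$ we have $T_a=T_a^0$.

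Put $u=2\sqrt{2\log p/n}$ and $v=2\sqrt{\log s/n}\le u$, so that $\Delta=(1-\epsilon)(u+v)+o(h)$. By \eqref{eq:max}, some null pair has $T_a=u+o_P(h)$, and some interaction has
\[
|T_a|=|(1-\epsilon)u-\epsilon v|+o_P(h)\le\max(\epsilon,1-\epsilon)\,u+o_P(h).
\]
With probability tending to $1$ the null pair has the larger $|T_a|$, and then no cutoff recovers $I$.
\end{proof}

\end{document}
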